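# Computational Limits of Kernel Max-Sliced Wasserstein Distances in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel max-sliced (KMS) Wasserstein distance compares two samples along the best nonlinear projector in a reproducing kernel Hilbert space. It has a dimension-free statistical rate, but the cost of computing it from data has remained open. We show that, for the Gaussian kernel and $n$ points in the plane, the KMS $p$-Wasserstein distance is NP-hard to approximate within $n^{1-1/p-\varepsilon}$ for every $p>1$. This holds even when the bandwidth is the median pairwise distance and the data span only $n^{\varepsilon}$ bandwidths. In that regime the exponent is optimal: we give a matching algorithm in every fixed dimension. Polynomial inapproximability also holds on the unit square for every fixed Matérn kernel of smoothness greater than $2$. As a consequence, although the empirical KMS $2$-Wasserstein distance converges at rate $n^{-1/4}$, no polynomial-time estimator attains any polynomial rate, even for bivariate data, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

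## 1. Introduction

Wasserstein distances are difficult to estimate in high dimension, and a common remedy is to project the data first. The max-sliced (MS) Wasserstein distance uses the best linear projector (Deshpande et al., 2019). The **k**ernel **m**ax-**s**liced (**KMS**) Wasserstein distance uses the best projector in the unit ball of a reproducing kernel Hilbert space (RKHS), which lets it detect nonlinear differences (Wang et al., 2022).

Wang, Boedihardjo and Xie (2025) proved that the empirical KMS $p$-Wasserstein distance converges at rate $n^{-1/(2p)}$ for every bounded kernel. For $p=2$, they embedded its computation in an NP-hard family of max-min problems. They also proposed a semidefinite relaxation (SDR) whose gap for the squared distance is $O(n^4)$. They remarked that the difficulty comes from the sample size alone, whereas for the MS distance the dimension also matters.

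This remark raises a sharp question: is the KMS distance hard in a fixed dimension? There the Wasserstein distance is a linear program, and a net of directions approximates the MS distance. Any hardness would therefore be caused by the kernel. The existing reduction does not answer the question, because its instances do not arise from data in any dimension (Remark 2.4).

We answer it as follows.

- For the Gaussian kernel and planar data, the KMS $p$-Wasserstein distance is NP-hard to approximate within $n^{1-1/p-\varepsilon}$. For the Matérn kernel of smoothness $s>2$ and data in the unit square, the factor is $n^{(1-1/p)(1-2/s)-\varepsilon}$. The construction has two further consequences.
  - The dimension-free statistical rate cannot be attained efficiently, nor can any other polynomial rate, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
  - Unconditionally, the SDR has gap at least $n^{1-\varepsilon}$ on planar data. This loss already occurs between rank two and rank one.
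- For the Gaussian kernel in fixed dimension $d$, we give a polynomial-time algorithm with ratio $O(D^dn^{1-1/p+\varepsilon})$, where the data span $D$ bandwidths. When $D$ is an arbitrarily small power of $n$, the optimal exponent is therefore $0$ on the line and exactly $1-1/p$ in every dimension $d\ge2$, assuming $\mathrm P\ne\mathrm{NP}$.

### Literature Review

On the statistical side, dimension-free bounds for MS distances in Hilbert space were obtained by Boedihardjo (2024) and Han et al. (2024). The SDR is the subspace robust distance of Paty and Cuturi (2019), taken in feature space. Vasan (2025) studies its empirical convergence in Hilbert space.

On the computational side, the lower bounds we know require growing dimension. The reduction of Wang et al. (2025) starts from multicast beamforming (Sidiropoulos et al., 2006). Niles-Weed and Rigollet (2022) prove a statistical-query lower bound for the spiked transport model. Our instances ask for a projector that leaves a wide gap in the data, which is a kernel form of maximum-margin clustering. For the linear form of that problem, Karnin et al. (2012) rule out an approximation scheme and give an $n^{O(d)}$ algorithm.

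Our proofs borrow three ideas. The Boolean system in Appendix A.1 adapts the gap amplification of Kasperski and Zieliński (2009) for min-max shortest paths. Restricting polynomial sign patterns by compactness and Bézout's theorem goes back to Minsky and Papert (1969); we use that method to make wires cross in the plane. Lemma C.1 is a dyadic form of classical Radon inversion.

## 2. Background

Let $\widehat\mu_n,\widehat\nu_n$ be the empirical distributions of two samples of $n$ rational points in $\mathbb R^d$, with repetitions allowed. The order $p\in[1,\infty)$ is a fixed rational number, and $W_p$ is the $p$-Wasserstein distance.

**Definition 2.1 (KMS Wasserstein Distance).** For a kernel $K$ with RKHS $\mathcal H$, set
$$
J_p(f)=W_p(f_\#\widehat\mu_n,f_\#\widehat\nu_n),\qquad
\mathcal{KMS}_p=\mathcal{KMS}_p(\widehat\mu_n,\widehat\nu_n)=\max_{\|f\|_{\mathcal H}\le1}J_p(f).
$$
The same formula defines $\mathcal{KMS}_p(\mu,\nu)$ for general distributions. The value $\mathrm{SDR}$ is the maximum of $J_2(\mathbf f)^2$ over maps $\mathbf f=(f_1,\dots,f_r)$ with $\sum_j\|f_j\|_{\mathcal H}^2\le1$ and $r$ arbitrary. Such a map corresponds to a feasible matrix of rank at most $r$.

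On the line, the sorted matching is optimal for every $p$. Hence, for scalar $f$,
$$
J_1(f)\le J_p(f)\le n^{1-1/p}J_1(f). \tag{1}
$$

**Definition 2.2 (Kernels).** Let $K(x,y)=\int e^{i\xi\cdot(x-y)}\kappa(\xi)\,d\xi$, where $\kappa$ is a probability density. The *Gaussian* kernel $e^{-\|x-y\|^2/2}$ has $\kappa\propto e^{-\|\xi\|^2/2}$. The *Matérn* kernel of smoothness $s$ has $\kappa\propto(1+\|\xi\|^2)^{-s-d/2}$. The bandwidth is $1$; other bandwidths amount to rescaling the data.

With the convention $f(x)=\int e^{i\xi\cdot x}\widehat f(\xi)\,d\xi$, the RKHS norm is $\|f\|_{\mathcal H}^2=\int|\widehat f|^2/\kappa$ (Wendland, 2004, Theorem 10.12). Functions in the unit ball are bounded by $1$. For the Gaussian kernel they are also $1$-Lipschitz.

**Example 2.3 (One Displaced Point).** Suppose the samples are $S\cup\{a\}$ and $S\cup\{b\}$ for a common multiset $S$. Remove $f(S)$ from the open interval between $f(a)$ and $f(b)$, and call the remaining intervals *gaps*. The sorted matching moves one point across each gap, so
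$$
nJ_p(f)^p=\sum_{\text{gaps }I}|I|^p. \tag{2}
$$
For $p=1$ the common points are irrelevant. For $p>1$, a good projector needs a level set that separates $a$ from $b$ and keeps clear of $S$.

**Remark 2.4 (Abstract Arrays and Data).** Theorem 4.2 of Wang et al. (2025) concerns $\max_{\|\omega\|=1}\min_\pi\sum\pi_{ij}(M_{ij}^{\mathsf T}\omega)^2$ for arbitrary vectors $M_{ij}$. Its proof takes $M_{ij}=A_{j-i}$ with cyclic indices. Arrays that come from data have the form $M_{ij}=u_i-v_j$. An array of both forms satisfies $A_{j+1}-2A_j+A_{j-1}=0$ cyclically, so it is constant.

**Notations.** We write $\theta=1-1/p$. The *spread* $D$ is one plus the diameter of the pooled sample. The class $\mathcal I_d(\beta)$ consists of instances in $\mathbb R^d$ with $D\le n^\beta$ whose distinct points are at least $n^{-2}$ apart. An algorithm has *ratio* $R$ if it returns a number in $[\mathcal{KMS}_p/R,\mathcal{KMS}_p]$. The $L^2$ Sobolev space of order $q$ is $H^q$. Positive constants $c,C$ depend only on fixed parameters and may change between lines.

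## 3. Hardness in the Plane

Our main result is the following.

**Theorem 3.1 (Gaussian Kernel).** Fix $p>1$, $\beta>0$ and $0<\varepsilon<\theta$. For the Gaussian kernel, it is NP-hard to approximate $\mathcal{KMS}_p$ with ratio $n^{\theta-\varepsilon}$ on $\mathcal I_2(\beta)$. This remains true when the median pairwise distance of the pooled sample equals the bandwidth.

For kernels of finite smoothness, the domain can be fixed as well.

**Theorem 3.2 (Matérn Kernels).** Fix $p>1$, $s>2$ and $0<\varepsilon<\theta(1-2/s)$. For the Matérn kernel of smoothness $s$ and data in $[0,1]^2$, it is NP-hard to approximate $\mathcal{KMS}_p$ with ratio $n^{\theta(1-2/s)-\varepsilon}$.

Both reductions are deterministic. They extend to every $d\ge2$, since each kernel restricts to its planar version on a plane. They rest on a geometric statement that involves no kernel.

**Proposition 3.3 (Planar Encoding).** Fix an integer $k\ge2$. There are a polynomial $N_0$ and constants $c,C$, depending only on $k$, with the following property. Let $\Psi$ be a 3-CNF formula, let $N\ge N_0(|\Psi|)$ be an integer, and let $\ell\le c$ be the reciprocal of a positive integer. In time polynomial in $N$ and $\log(1/\ell)$, one can construct a set $Z\subset[0,N]^2$ and points $a,b\in Z$. The set $Z$ is a union of $N$ segments with endpoints in $(\ell/C)\mathbb Z^2$, and the following hold.

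(I) If $\Psi$ is satisfiable, there is $F\in C_c^\infty(\mathbb R^2)$ such that $F(a)<0<F(b)$, $|F|\ge\ell^2$ on $Z$, and $\|F\|_{H^q}\le C_{k,q}N$ for every $q$.

(II) Suppose $\Psi$ is unsatisfiable. Let $f$ be continuous and, on each disc of radius $C\ell$, uniformly within $\eta$ of some polynomial of degree at most $k$. Then every number between $f(a)$ and $f(b)$ is within $\eta$ of $f(Z)$.

(III) The set $Z$ splits into two parts at distance at least $c\ell$, one containing $a$ and the other $b$. Also $a\in\mathbb Z^2$ and $[a,a+(1,0)]\subset Z$.

*Proof Sketch of Proposition 3.3.* A function that avoids a level on $Z$ assigns a sign to each component of $Z$, so curves can serve as Boolean wires. We bring wires within distance $\ell$ of one another at isolated sites. At that scale a smooth function behaves like a polynomial of degree $k$, and its possible sign patterns are restricted.

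The main obstacle is to let wires cross. A polynomial that changes sign along one branch of a hyperbola must also change sign along the other, because the hyperbola is irreducible. One wire can therefore pass between the branches while the sign of a second wire is copied across them. Two other types of site impose parity constraints and limit the number of sign changes. A satisfying assignment needs only degree two at each site, however large $k$ is. The resulting margins are of order $\ell^2$ in one case and at most $\ell^{k+1}$ in the other. $\square$

The full proof is in Appendix A. Appendix B derives the two theorems and the next two corollaries.

Theorem 3.2 of Wang et al. (2025) implies that the plug-in estimator of $\mathcal{KMS}_p(\mu,\nu)$ has error $O(n^{-1/(2p)})$, uniformly in $\mu$ and $\nu$. Their two-sample test rejects when the empirical distance exceeds a constant multiple of this rate.

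**Corollary 3.4 (Statistical-Computational Gap).** Fix $p>1$. Take either the Gaussian kernel on $\mathbb R^2$ or a Matérn kernel with $s>2$ on $[0,1]^2$.

(I) (Estimation) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $\delta>0$ for which a randomized polynomial-time estimator of $\mathcal{KMS}_p(\mu,\nu)$ from $n$ samples has expected error $O(n^{-\delta})$ uniformly in $\mu,\nu$.

(II) (Testing) For every fixed $C_0>0$, it is NP-hard to decide whether $\mathcal{KMS}_p(\widehat\mu_n,\widehat\nu_n)>C_0n^{-1/(2p)}$.

Part (II) concerns this particular test. It does not say that other planar two-sample tests are hard.

**Corollary 3.5 (Relaxation Gap).** For the Gaussian kernel and every $\varepsilon>0$, there are arbitrarily large planar instances with $\mathrm{SDR}\ge n^{1-\varepsilon}\mathcal{KMS}_2^2>0$. A feasible solution of rank two already attains this lower bound.

**Remark 3.6 (Other Projector Classes).** In the unsatisfiable case, the proof uses only bounds on the projector and its derivatives. The hardness factor of Theorem 3.1 therefore holds for any generalized max-sliced distance (Kolouri et al., 2019) whose projector class contains the Gaussian unit ball and is bounded in $C^q(\mathbb R^2)$ for each $q$. Enlarging the class by further smooth projectors does not make the problem tractable.

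## 4. Approximating the KMS Wasserstein Distance

We now show that the exponent in Theorem 3.1 cannot be increased. Throughout this section the kernel is Gaussian and $d$ is fixed.

### 4.1 Search over Local Polynomial Projectors

For each $z\in\mathbb R^d$, the functions
$$
\phi_{z,\alpha}(x)=\frac{(x-z)^\alpha}{\sqrt{\alpha!}}\,e^{-\|x-z\|^2/2},\qquad \alpha\in\mathbb N_0^d,
$$
form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Let $V_z$ be the span of those with $|\alpha|\le k$. For fixed $k$ its dimension is constant, so it can be searched exhaustively.

**Algorithm 1** (fixed parameters $k$ and $A$, and a small constant $c$).

1. List centers $z$ forming a $cn^{-A}$-net of the unit balls around the data points.
2. For each center, list a $cn^{-A}$-net of the unit ball of $V_z$.
3. Evaluate $J_1$ on each listed function to accuracy $cn^{-A}$ by sorting. Return the best function $f^\circ$.

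### 4.2 Theoretical Analysis

**Theorem 4.1 (Approximation Guarantee).** Fix $d$, $\varepsilon>0$ and an integer $A\ge1$. For a sufficiently large constant $k$, Algorithm 1 runs in polynomial time and, for every $p\ge1$,
$$
J_p(f^\circ)\le\mathcal{KMS}_p\le CD^dn^{1-1/p+\varepsilon}\big(J_p(f^\circ)+n^{-A}\big).
$$

An optimal projector is close to an element of $V_z$ on a small ball around $z$. The difficulty is that data outside the ball may cancel the local discrepancy after projection. Appendix C shows that adding a suitable multiple of $K(z,\cdot)$ recovers it with a small loss.

Combining the two directions determines the approximation exponent.

**Theorem 4.2 (Optimal Exponent).** Let $e(d,p)$ be the infimum of all $e\ge0$ such that, for some $\beta>0$, a deterministic polynomial-time algorithm has ratio $O(n^e)$ on $\mathcal I_d(\beta)$. If $\mathrm P\ne\mathrm{NP}$, then for every $p\ge1$,
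$$
e(1,p)=0,\qquad e(d,p)=1-\frac1p\quad(d\ge2).
$$

## 5. Concluding Remarks

Optimizing over a smooth nonlinear projector is intractable already for bivariate data, even though the resulting distance has a dimension-free statistical rate. These are worst-case results, so they are compatible with good performance of heuristics on typical data.

Our upper and lower bounds match when the spread is an arbitrarily small power of $n$. We have not determined the exponent for unrestricted spread or for Matérn kernels, and our reduction does not cover $s\le2$.

## Appendix A. Proof of Proposition 3.3

Fix an integer $r\ge1$ with $2^{r+1}>k$. We construct a Boolean system, show how polynomials enforce its constraints, and then draw it in the plane. In this appendix, $(x,y)$ denotes planar coordinates.

### A.1 A Boolean System

Let $E$ be the set of literal occurrences of $\Psi$, three per clause. Introduce a variable $X_w\in\{0,1\}$ for each word $w$ over $E$ of length at most $r$. Require $X_\emptyset=1$ and
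$$
X_w+X_{we}+X_{we'}+X_{we''}\equiv0\pmod2 \tag{3}
$$
whenever $|w|<r$ and $\{e,e',e''\}$ is a clause.

Define *conflict sets* recursively by $\mathcal C_0=\{\{\emptyset\}\}$ and
$$
\mathcal C_j=\{eT\cup e'T':\ e,e'\text{ are opposite literals},\ T,T'\in\mathcal C_{j-1}\},
$$
where $eT=\{ew:w\in T\}$. Each member of $\mathcal C_r$ has $2^r$ words, and $|\mathcal C_r|\le|E|^{2^{r+1}}$. The system therefore has polynomial size.

**Lemma A.1.** If $\Psi$ is satisfiable, some solution has at most one variable equal to $1$ in each member of $\mathcal C_r$. Otherwise, every solution is identically $1$ on some member of $\mathcal C_r$.

*Proof.* Given a satisfying assignment, select one true occurrence in each clause. Put $X_w=1$ exactly when all letters of $w$ are selected. This solves (3). Opposite literals are never both selected, so the first claim follows by induction on the level of the conflict set.

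Now let $\Psi$ be unsatisfiable. We show by induction on $j$ that if $X_w=1$ and $|w|=r-j$, then $X\equiv1$ on $wT$ for some $T\in\mathcal C_j$. The case $j=0$ is immediate. For $j\ge1$, equation (3) gives an occurrence $e$ in each clause with $X_{we}=1$. Two of these occurrences must be opposite, since otherwise they define a satisfying assignment. Apply the induction hypothesis to both. Taking $w=\emptyset$ finishes the proof. $\square$

### A.2 Sign Patterns of Polynomials

We use two partitions of the plane into open connected regions.

- The *crossing* partition is the complement of the hyperbola $y^2-x^2=1/4$. Its upper region contains $(0,1)$, its lower region contains $(0,-1)$, and its middle region contains $(\pm1,0)$.
- The *parity* partition is the complement of the lines $y=\pm x$. Each of its four regions contains one of the points $(\pm1,0),(0,\pm1)$.

Call these four points the *terminals*.

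**Lemma A.2 (Rigidity).** For either partition, each region $R$ contains a connected finite union $G_R$ of segments with rational endpoints, including the terminals in $R$, such that the following holds. If a polynomial $P$ of degree at most $k$ has no zero on $G=\bigcup_RG_R$, then:

(I) for the crossing partition, $P$ has equal signs at opposite terminals;

(II) for the parity partition, the product of its four terminal values is positive.

*Proof.* Enumerate the rational points of each region, starting with its terminals. Join consecutive points by polygonal paths inside the region with rational vertices. Let $G_R^i$ be the union of the first $i$ paths. These sets are connected and increase to a dense subset of $R$.

Suppose the conclusion fails for every $i$, with witness $P_i$. Each $P_i$ has a constant sign on each $G_R^i$. Normalize its coefficient vector to length one. Along a subsequence, the signs form a fixed forbidden pattern $(\sigma_R)$, and $P_i$ converges to a nonzero polynomial $P$. By density,
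$$
\sigma_RP\ge0\quad\text{on }R. \tag{4}
$$

For the crossing partition, let $Q=y^2-x^2-1/4$, and write $P=Q^j\widetilde P$ with $Q\nmid\widetilde P$. Since $Q$ is irreducible, Bézout's theorem shows that $Q$ and $\widetilde P$ have finitely many common zeros. Choose a point on each branch where $\widetilde P\ne0$. Near either point, $P$ is nonzero off the branch, and crossing the branch multiplies its sign by $(-1)^j$. By (4),
$$
\sigma_{\rm upper}=(-1)^j\sigma_{\rm middle}=\sigma_{\rm lower}.
$$
The horizontal terminals share the middle region. Thus the pattern is not forbidden, a contradiction.

For the parity partition, write $P=(y-x)^j\widetilde P$ with $(y-x)\nmid\widetilde P$. The same argument on the two halves of the line $y=x$ gives
$$
\sigma_{\rm east}\sigma_{\rm north}=(-1)^j=\sigma_{\rm south}\sigma_{\rm west}.
$$
The product of the four signs is positive, again a contradiction. $\square$

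The two sets $G$ depend only on $k$, so they are fixed finite data in the reduction.

### A.3 The Drawing

Add a *ground* variable to the variables $X_w$. Give each variable a horizontal segment, called its *track*. The tracks lie at heights $20,30,40,\dots$ and extend at least $10$ beyond everything else on both sides.

For each equation (3) and each member of $\mathcal C_r$, place a *site* $(x_0,0)$ with $x_0\in10\mathbb Z$. Space consecutive sites $10(2^{r+1}+5)$ apart. Join each site to tracks by *leads*, as follows.

- An equation has a *parity site* with four leads, one for each of its variables. The north lead goes straight up. The west and east leads go to $(x_0-10,0)$ and $(x_0+10,0)$, and then up. The south lead goes through $(x_0,-10)$ and $(x_0+20,-10)$, and then up.
- A conflict set $\{w_1,\dots,w_{2^r}\}$ has a *fan site* with leads $j=0,\dots,2^{r+1}$. Lead $j$ goes straight to $(x_0+10j,10)$ and then up. Lead $2i-1$ belongs to $w_i$, and the even leads belong to the ground.

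Each lead stops on the track of its variable. A track together with its leads is a *wire*. Wherever a lead crosses another variable's track, declare a *crossing site*.

Sites are at least $10$ apart. Within distance $3$ of a site $o$, the drawing consists of rays $o+tv$, $t\ge0$. Their *spoke vectors* $v$ are the four terminals at parity and crossing sites, and the vectors $(j,1)$ at fan sites. Outside the open unit discs around the sites, different wires are at distance at least $c$.

To form $Z$, delete $o+[0,\ell)v$ for every site $o$ and each of its spoke vectors $v$. At each crossing or parity site, add $o+\ell G$, with $G$ from Lemma A.2. These changes lie within distance $C\ell\le1/2$ of the sites. Regard each piece $o+\ell G_R$ as part of the wire whose terminals it contains.

Let $a$ and $b$ be the left endpoints of the tracks of the ground and of $X_\emptyset$, chosen with integer coordinates. The number of segments and the width of the drawing are polynomial in $|\Psi|$, independently of $\ell$. After an integer translation, and after repeating segments if necessary, $Z$ has the stated form.

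Near a site, the pieces of different wires are $\ell$-scaled parts of fixed disjoint sets. Each of these sets consists of a compact set and rays, and the rays have distinct directions. The pieces are therefore at least $c\ell$ apart. Separating the ground wire from the other wires proves (III).

### A.4 The Satisfiable Case

Take the solution from Lemma A.1. Give a wire sign $+1$ if its variable equals $1$, and sign $-1$ otherwise. The ground has sign $-1$. This defines $\sigma:Z\to\{\pm1\}$.

At each site $o$, choose a polynomial $P_o$, written in coordinates centered at $o$.

- At a crossing of two wires with the same sign, use that constant. If their signs differ, use $\pm(y^2-x^2-\ell^2/4)$, with the sign of the vertical wire.
- At a parity site, the product of the four signs is positive by (3). The eight polynomials $\pm1$, $\pm(y-x)$, $\pm(y+x)$ and $\pm(y^2-x^2)$ realize the eight such patterns. Use the matching one.
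- At a fan site, use $-1$ if all leads are negative. Otherwise exactly one lead $j$ is positive, and we use $y^2/4-(x-jy)^2$.

In every case,
$$
\sigma P_o\ge c\ell^2\quad\text{on }Z\cap B(o,2). \tag{5}
$$
On the spokes, this follows by substituting $tv$ with $t\ge\ell$. On $o+\ell G$, it follows by scaling, because $G$ is compact and avoids the curve defining the partition.

Mollifying the signed indicators of small neighborhoods of the wires gives a smooth function $U$ that equals $\sigma$ on $Z$ outside the unit discs. The wires are $c$-separated there, so each derivative of $U$ is bounded independently of $N$ and $\ell$.

Let $\chi_o$ be translates of a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $B(o,1)$ and supported in $B(o,2)$. Set
$$
F=\Big(1-\sum_o\chi_o\Big)U+\sum_o\chi_oP_o.
$$
By (5), $\sigma F\ge c\ell^2$ on $Z$. Each derivative of $F$ is bounded independently of $N$ and $\ell$, and its support has area $O(N^2)$. Hence $\|F\|_{H^q}\le C_{k,q}N$. Multiplying $F$ by a constant proves (I).

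### A.5 The Unsatisfiable Case

Suppose some level $\lambda$ between $f(a)$ and $f(b)$ satisfies $|f-\lambda|>\eta$ on $Z$. The sign of $f-\lambda$ is constant on each component of $Z$.

At a site $o$, let $P$ be the polynomial approximating $f$ on $B(o,C\ell)$. Then $P-\lambda$ is nonzero and has the sign of $f-\lambda$ on $Z\cap B(o,C\ell)$. At crossing and parity sites, Lemma A.2 therefore applies to $v\mapsto P(o+\ell v)-\lambda$.

Part (I) of that lemma shows that each wire keeps its sign through every crossing. Each wire thus has a single sign. Put $X_w=1$ if the sign of its wire differs from that of the ground, and $X_w=0$ otherwise. The choice of $\lambda$ gives $X_\emptyset=1$, and part (II) gives (3).

By Lemma A.1, $X\equiv1$ on some conflict set. At its fan site, $P-\lambda$ alternates in sign at the collinear points $o+\ell(j,1)$, $0\le j\le2^{r+1}$. Its restriction to that line is a nonzero polynomial of degree at most $k$ with at least $2^{r+1}>k$ roots. This contradiction proves (II). $\square$

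## Appendix B. Proof of Theorems 3.1 and 3.2 and Corollaries 3.4 and 3.5

We need two technical results.

**Lemma B.1 (Local Polynomials).** Suppose $k<t\le k+1$ and $\int\|\xi\|^{2t}\kappa(\xi)\,d\xi<\infty$. If $\|f\|_{\mathcal H}\le1$, then $f$ is $C$-Lipschitz. Moreover, its degree-$k$ Taylor polynomial at any point $z$ approximates $f(z+u)$ within $C\|u\|^t$.

*Proof.* Insert the inequality $|e^{iy}-\sum_{j\le k}(iy)^j/j!|\le2|y|^t$ into the Fourier representation. By Cauchy-Schwarz, the error is at most $2\|u\|^t(\int\|\xi\|^{2t}\kappa)^{1/2}$. The Lipschitz bound follows in the same way from $|e^{iy}-1|\le|y|$. $\square$

The moment condition holds for all $t$ for the Gaussian kernel, and for $t<s$ for the Matérn kernel.

Given $Z$ from Proposition 3.3, take $m+1$ equally spaced points on each of its $N$ segments, including the endpoints. Let $S$ be this multiset, possibly with further points of $Z$ added. Every point of $Z$ is within $h=2N/m$ of $S$. Consider the samples $S\cup\{a\}$ and $S\cup\{b\}$.

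**Lemma B.2 (From Margins to Transport).**

(I) If $f(a)<0<f(b)$ and $|f|\ge\delta$ on $Z$, then $nJ_p(f)^p\ge\delta^p$.

(II) Suppose $\Psi$ is unsatisfiable and $f$ is as in Proposition 3.3(II). If $f$ is also $\Lambda$-Lipschitz and $|f|\le1$, then
$$
nJ_p(f)^p\le N(4\eta)^p+2(4\Lambda h)^{p-1}.
$$

*Proof.* Part (I) follows from (2), using the gap that contains $0$.

For (II), the gaps have total length at most $2$. Those of length at most $4\Lambda h$ therefore contribute at most the second term.

Let $I$ be a longer gap, and let $I'$ consist of its points at distance more than $\Lambda h$ from both ends. Every point of $f(Z)$ is within $\Lambda h$ of $f(S)$, so $I'$ avoids $f(Z)$. Applying Proposition 3.3(II) to its midpoint gives $|I'|\le2\eta$. Hence $|I|\le2|I'|\le4\eta$.

Different intervals $I'$ lie in different bounded components of $\mathbb R\setminus f(Z)$. There are fewer than $N$ such components, because $f(Z)$ is a union of $N$ intervals. This gives the first term. $\square$

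Below, $N$ is polynomial in $|\Psi|$ and larger than any required constant.

*Proof of Theorem 3.1.* Fix a large $k$, and take
$$
\ell=N^{-2},\qquad m=N^{k+3},\qquad n_0=N(m+1)+1.
$$
Add to $S$ the three points $a+(j/N,0)$, $j=0,1,2$, each with multiplicity $100n_0$. Then multiply both samples by $N$. The resulting instance has $n=301n_0\asymp N^{k+4}$.

Its spread is at most $3N^2$, and its points lie on a grid of mesh at least $cN^{-k-4}$. It therefore belongs to $\mathcal I_2(\beta)$ once $(k+4)\beta>2$.

The three added locations are collinear, are spaced one unit apart, and each carry at least $100/301$ of the pooled sample. Consequently, more than $60\%$ of all pairs have distance at least $1$, and more than $60\%$ have distance at most $1$. The median distance is $1$.

Suppose $\Psi$ is unsatisfiable, and let $\|f\|_{\mathcal H}\le1$. By Lemma B.1, Lemma B.2(II) applies to $x\mapsto f(Nx)$ with $\Lambda=N$ and $\eta=CN^{-k-1}$. Since $\Lambda h=2N^{-k-1}$, we obtain
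$$
\mathcal{KMS}_p\le Cn^{-1/p}N^{-(k+1)\theta}. \tag{6}
$$

For the satisfiable case, we must transfer $F$ to the RKHS. For any $F\in C_c^\infty(\mathbb R^2)$, define
$$
f_F(x)=\int_{\|\xi\|\le N}e^{i\xi\cdot x/N}\widehat F(\xi)\,d\xi.
$$
Its Fourier transform is supported in the unit disc, where $\kappa$ is bounded below. Plancherel's identity and Cauchy-Schwarz give, respectively,
$$
\|f_F\|_{\mathcal H}\le CN\|F\|_{L^2},\qquad
\sup_x|f_F(Nx)-F(x)|\le\int_{\|\xi\|>N}|\widehat F|\le CN^{-6}\|F\|_{H^7}. \tag{7}
$$

Take $F$ from Proposition 3.3(I). The error in (7) is at most $CN^{-5}\le\ell^2/2$, and $\|f_F\|_{\mathcal H}\le CN^2$. After normalization, $f_F$ has opposite signs at $Na$ and $Nb$, and absolute value at least $cN^{-6}$ on $NZ$. By Lemma B.2(I),
$$
\mathcal{KMS}_p\ge cn^{-1/p}N^{-6}. \tag{8}
$$

The ratio of (8) to (6) is at least $cN^{(k+1)\theta-6}\ge cn^{\theta-9/(k+4)}$. Choosing $k$ with $9/(k+4)<\varepsilon$ completes the reduction from 3-SAT. $\square$

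*Proof of Theorem 3.2.* Fix $t\in(2,s)$ and a large integer $B$. Take
$$
k=\lceil t\rceil-1,\qquad q=\lceil s\rceil+1,\qquad \ell=N^{-B},\qquad m=N^{\lceil Bt/\theta\rceil}.
$$
Divide both samples by $N$. They lie in $[0,1]^2$, and $n\le CN^{Bt/\theta+2}$.

If $\Psi$ is unsatisfiable, apply Lemma B.2(II) to $x\mapsto f(x/N)$. By Lemma B.1, we may take $\eta=C\ell^t$ and $\Lambda h\le C/m$. Since $m^{-(p-1)}\le\ell^{tp}$, this gives
$$
\mathcal{KMS}_p\le Cn^{-1/p}N\ell^t.
$$

If $\Psi$ is satisfiable, use the function $F(N\,\cdot)$. The planar Matérn norm is equivalent to the $H^{s+1}$ norm, so $\|F(N\,\cdot)\|_{\mathcal H}\le CN^{q-1}\|F\|_{H^q}\le CN^q$. Hence
$$
\mathcal{KMS}_p\ge cn^{-1/p}N^{-q}\ell^2.
$$

The ratio of these bounds is at least $cn^e$, where
$$
e=\frac{B(t-2)-q-1}{Bt/\theta+2}.
$$
As $B\to\infty$, this tends to $\theta(1-2/t)$. Choose $t$ close to $s$, and then choose $B$ large. $\square$

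*Proof of Corollary 3.4.* With the parameters large enough, either reduction yields an instance of size $n$ and a rational $\gamma\in[n^{-2},n^{-1/p}]$. Its distance is at least $\gamma$ in the satisfiable case and at most $\gamma/10$ otherwise.

For (I), treat the two empirical distributions as populations, and draw $\lceil n^{3/\delta}\rceil$ samples from each. The estimator has expected error $O(n^{-3})=o(\gamma)$. By Markov's inequality, comparing it with $\gamma/2$ decides 3-SAT with bounded error.

For (II), repeat every data point $R$ times, which does not change the distance. A polynomially bounded power of two $R$ places $C_0(Rn)^{-1/(2p)}$ in $[\gamma/8,\gamma/2]$. The test then rejects exactly in the satisfiable case. $\square$

*Proof of Corollary 3.5.* Use the Gaussian instance of a fixed unsatisfiable formula, and let $N\to\infty$. Let $\chi$ be a fixed smooth cutoff equal to $1$ on $[0,1]^2$. Set $F_j(x)=x_j\chi(x/N)$ for $j=1,2$, so that $\|F_j\|_{H^7}\le CN^2$.

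By (7), the map $x\mapsto(f_{F_1}(Nx),f_{F_2}(Nx))$ is within $CN^{-4}$ of the identity on $Z$. Also $\sum_j\|f_{F_j}\|_{\mathcal H}^2\le CN^6$.

Every coupling moves mass at least $1/n$ between the two parts in Proposition 3.3(III), and their images are at least $cN^{-2}$ apart. After normalization, this solution of rank at most two has value at least $cn^{-1}N^{-10}$. By (6), $\mathcal{KMS}_2^2\le Cn^{-1}N^{-k-1}$. The distance is positive because the samples differ. The ratio is at least $cN^{k-9}$, which exceeds $n^{1-\varepsilon}$ for large $k$ and $N$. $\square$

## Appendix C. Proof of Theorems 4.1 and 4.2

Fix an even function $\psi\in C_c^\infty(-1/4,1/4)$ with values in $[0,1]$ and equal to $1$ on $[-1/8,1/8]$.

**Lemma C.1 (Localization).** Let $\pi$ be a finitely supported signed measure on $\mathbb R^2$ with total variation at most $2$. Suppose that
$$
\Big|\int h(y+ux)\,d\pi(x,y)\Big|\le M(1+|u|)\operatorname{Lip}(h) \tag{9}
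$$
for all $u\in\mathbb R$ and all Lipschitz $h$. Let $g$ be $1$-Lipschitz and supported in $[-2,2]$. Then, for $0<\rho\le1$ and every integer $L\ge1$,
$$
\Big|\int\psi(x/\rho^2)g(y)\,d\pi\Big|\le C\big(L\rho^{-2}M+2^{-L}\big).
$$

*Proof.* Choose an even $\omega\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Define $g_j$ by $\widehat g_j(\zeta)=\widehat g(\zeta)\omega(2^{-j}\zeta)$. This is convolution with a Schwartz approximate identity, so $\|g-g_L\|_\infty\le C2^{-L}$. It suffices to show that $g_0$ and each difference $g_j-g_{j-1}$ contribute at most $C\rho^{-2}M$.

By (9), $|\int e^{i(vx+\zeta y)}d\pi|\le2M(|v|+|\zeta|)$ for $\zeta\ne0$. The function $\widehat g_0$ is bounded by a constant and supported in $[-2,2]$. Fourier inversion therefore bounds its contribution by
$$
CM\int|\widehat\psi(v)|(1+\rho^{-2}|v|)\,dv\le C\rho^{-2}M.
$$

For $j\ge1$, put $\omega_1(\zeta)=\omega(\zeta)-\omega(2\zeta)$, which is supported in $1/2\le|\zeta|\le2$. Then
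$$
\psi(x/\rho^2)(g_j-g_{j-1})(y)=\iint\widehat\psi(v)\widehat g(\zeta)\omega_1(2^{-j}\zeta)e^{i(\rho^{-2}vx+\zeta y)}\,dv\,d\zeta.
$$
Substitute $v=2^{-j}\zeta u$. The right side becomes $\int h_u(y+2^{-j}\rho^{-2}ux)\,du$, where
$$
\widehat h_u(\zeta)=\widehat g(\zeta)m_u(2^{-j}\zeta),\qquad
m_u(\zeta)=|\zeta|\,\widehat\psi(u\zeta)\,\omega_1(\zeta).
$$

Since $\widehat\psi$ is Schwartz and $|\zeta|\ge1/2$ on the support of $m_u$, both $m_u$ and $m_u''$ are bounded by $C(1+|u|)^{-3}$. Integrating by parts twice shows that the inverse Fourier transform of $m_u$ has $L^1$ norm at most $C(1+|u|)^{-3}$.

Thus $h_u$ is the convolution of $g$ with a function satisfying this $L^1$ bound, and $\operatorname{Lip}(h_u)\le C(1+|u|)^{-3}$. By (9), the contribution of $g_j-g_{j-1}$ is at most
$$
CM\int(1+\rho^{-2}|u|)(1+|u|)^{-3}\,du\le C\rho^{-2}M.\qquad\square
$$

*Proof of Theorem 4.1.* Let $M$ be the supremum of $J_1(f)$ over the unit balls of all $V_z$ with $z$ within distance $1$ of the data. Unit-norm functions are $1$-Lipschitz, so moving a center by $\delta$ changes such a function by at most $\delta$ uniformly. Also $|J_1(f)-J_1(f')|\le2\|f-f'\|_\infty$. The nets have polynomial size, and for small $c$ they give
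$$
J_1(f^\circ)\ge M-n^{-A}. \tag{10}
$$

It remains to compare $M$ with $\mathcal{KMS}_1$. Let $\tau=\widehat\mu_n-\widehat\nu_n$. By Kantorovich duality,
$$
\mathcal{KMS}_1=\int g(f)\,d\tau
$$
for some $\|f\|_{\mathcal H}\le1$ and some $1$-Lipschitz $g$ with $g(0)=0$. Since $|f|\le1$, we may take $g$ to be supported in $[-2,2]$.

Let $f_z$ be the orthogonal projection of $f$ onto $V_z$. With $u=\|x-z\|$, Cauchy-Schwarz gives
$$
|f(x)-f_z(x)|^2\le e^{-u^2}\sum_{j>k}\frac{u^{2j}}{j!}\le u^{2(k+1)}. \tag{11}
$$

Write $K_z=K(z,\cdot)$. For $0<\rho\le1$, set $\chi_z=\psi((K_z-1)/\rho^2)$. This function equals $1$ on $B(z,\rho/2)$ and vanishes outside $B(z,\rho)$. The integral $I=\int\chi_z(x)\,dz$ is independent of $x$ and is at least $c\rho^d$. By (11),
$$
\mathcal{KMS}_1\le\frac1I\int\Big|\int\chi_z\,g(f_z)\,d\tau\Big|\,dz+2\rho^{k+1}. \tag{12}
$$
Only centers within distance $\rho$ of the data contribute. They occupy volume at most $CD^d$.

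For such a center, let $\pi$ be the image of $\tau$ under $(K_z-1,f_z)$. Since $K_z=\phi_{z,0}$, the function $f_z+uK_z$ belongs to $V_z$ and has norm at most $1+|u|$. Hence (9) holds.

Apply Lemma C.1 with $L=1+\lceil(k+1)\log_2(1/\rho)\rceil\le C/\rho$. Inequality (12) becomes
$$
\mathcal{KMS}_1\le CD^d\rho^{-d-3}\big(M+\rho^{k+1}\big).
$$
Take $\rho=n^{-\varepsilon/(d+3)}$ and $k+1\ge A(d+3)/\varepsilon$. The theorem follows from (10) and (1). $\square$

*Proof of Theorem 4.2.* Consider an instance in $\mathcal I_d(\beta)$. If the two empirical distributions agree, return $0$. Otherwise some data point $z$ has $|\tau(\{z\})|\ge1/n$. Testing $K_z$ against the function $y\mapsto(y-e^{-n^{-4}/2})_+$ gives
$$
M\ge J_1(K_z)\ge n^{-1}\big(1-e^{-n^{-4}/2}\big)\ge n^{-5}/4.
$$
For $A=6$ and $n\ge8$, inequality (10) shows that $J_p(f^\circ)\ge n^{-A}$. Theorem 4.1 then gives ratio $O(n^{\theta+\varepsilon+d\beta})$. Since $\varepsilon$ and $\beta$ are arbitrary, $e(d,p)\le\theta$.

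For $d\ge2$ and $p>1$, Theorem 3.1 gives the reverse inequality. For $p=1$, it holds by definition.

Finally, let $d=1$. Translate the data into $[-D,D]$ and take $f(x)=xe^{-x^2/(8D^2)}$. On that interval $f'\ge1/2$. Its Fourier transform is a constant multiple of $D^3\xi e^{-2D^2\xi^2}$, so $\|f\|_{\mathcal H}\le CD^{3/2}$. Since every unit-norm projector is $1$-Lipschitz,
$$
cD^{-3/2}W_p(\widehat\mu_n,\widehat\nu_n)\le\mathcal{KMS}_p\le W_p(\widehat\mu_n,\widehat\nu_n).
$$
Sorting therefore gives ratio $O(n^{3\beta/2})$ on $\mathcal I_1(\beta)$, and $e(1,p)=0$. $\square$
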